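\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\WB}{\widetilde{W}_B}
\newcommand{\WC}{\widetilde{W}_C}
\newcommand{\win}{w_{\mathrm{in}}}
\newcommand{\wout}{w_{\mathrm{out}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thrm}{Theorem}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{assumption}[thrm]{Assumption}
\theoremstyle{remark}
\newtheorem{rmrk}[thrm]{Remark}

\begin{document}

\title[BIBO stability and quasianalyticity]{BIBO stability of 1-D hyperbolic systems and quasianalyticity of the Hamiltonian}
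\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how regular the Hamiltonian of a 1-D hyperbolic boundary control system must be for exponential stability to imply bounded-input bounded-output (BIBO) stability. The implication holds throughout a Denjoy--Carleman class with logarithmically convex weights if and only if the class is quasianalytic. Every other such class contains the Hamiltonian of a strictly dissipative $2\times2$ system which, for each $\theta<1/2$, turns some $\theta$-H\"older input into an output that is unbounded in finite time. The exponent is sharp: for exponentially stable systems with a $C^1$ Hamiltonian, H\"older inputs of exponent greater than $1/2$ give bounded outputs.
\end{abstract}

\maketitle

\section{Introduction}
Transport and wave phenomena on an interval are often described by port-Hamiltonian equations
\[
 \frac{\partial x}{\partial t}=P_1\frac{\partial}{\partial\xi}(\Ham x)+P_0(\Ham x)
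\]
with inputs and outputs at the endpoints \cite{JZ}. Their $L^2$ theory asks little of the Hamiltonian $\Ham$. One continuous derivative suffices for strict boundary dissipation to give exponential decay. For dissipative systems, exponential stability has by now been characterised even for bounded measurable $\Ham$ \cite{TW,KW}.

Less is known about amplitudes. A system is \emph{BIBO stable} if the supremum of its output is bounded by a constant multiple of the supremum of its input. For general system nodes this does not follow from exponential stability \cite{SWZ}; see \cite{AW} for recent results on the converse. For hyperbolic systems in diagonal form there are sup-norm estimates \cite{BCH} and spectral mapping theorems \cite{Li}. Schwenninger and Wierzba \cite{SW} derived matrix conditions for BIBO stability, assuming that a $C^1$ change of variables diagonalises $P_1\Ham$ and leaves no term of order zero. They conjectured that, without these assumptions, strictly dissipative boundary conditions imply BIBO stability, and that exponential stability does so too.

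Smoothness of $\Ham$ does not guarantee such a diagonalisation when characteristic speeds meet. This leads to the question studied here. \emph{How regular must the Hamiltonian be for stability of the energy to control amplitudes? And if it is less regular than that, how much regularity of the input makes up for it?}

We give the answer on the scale of Denjoy--Carleman classes. If $\Ham$ lies in a quasianalytic class, for instance if it is real analytic, then exponential stability implies BIBO stability (Theorem~\ref{thm:positive}). For every other class the implication fails, provided that $P_1$ has two eigenvalues of the same sign. It then fails for all strictly dissipative boundary conditions at once, with a Hamiltonian arbitrarily close to a constant, and no H\"older exponent below $1/2$ keeps the output bounded (Theorem~\ref{thm:negative}). Any exponent above $1/2$ suffices already for exponentially stable systems with $\Ham\in C^1$ (Proposition~\ref{prop:holder}). Thus the critical exponent of a class is either $0$ or $1/2$, and in this respect Gevrey regularity of order $1.001$ is no better than $C^1$. In particular, both conjectures are false in the generality in which they were stated.

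The construction also gives an energy-conserving symmetric hyperbolic system on the line, with Gevrey coefficients, that is ill-posed in $L^p$ for all $p\ne2$. For constant coefficients this requires at least two space dimensions, by Brenner's theorem \cite{Br}.

The main contribution is the negative result. We build a medium that carries out the Rudin--Shapiro recursion \cite{Ru}, with Landau--Zener avoided crossings \cite{Ze} serving as beam splitters. The device of gluing cells that are each tuned to one frequency is familiar from Colombini and Spagnolo \cite{CS}. Quasianalyticity also appears as a borderline in the counterexamples of Colombini and M\'etivier \cite{CM}, which rest on growth of the energy; here the energy is conserved in the interior. The positive results adapt classical tools: Rellich's diagonalisation \cite{Re}, in the form it takes in \cite{AKLM,KMR}, the Wiener--Pitt theorem \cite{WP}, used as in \cite{CD}, and Bernstein's argument for absolutely convergent Fourier series.

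Section~\ref{sec:class} introduces the systems and the regularity classes. Section~\ref{sec:positive} contains the sufficient conditions, and Section~\ref{sec:negative} shows that they are sharp.

\subsection{Notation}
We work over $\C$, with the Euclidean norm and the induced matrix norm. We write $I$ for the identity matrix and put $\sigma_1=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $\sigma_3=\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$. The Fourier transform is $\hat f(\omega)=\int e^{-i\omega t}f(t)\dd t$, and $\Phi(D)$ is the Fourier multiplier with symbol $\Phi(\omega)$. The \emph{propagator} of a linear ODE across an interval maps the value of a solution at the left end to its value at the right end. A smooth function is \emph{flat} at a point if its Taylor series there is zero.

For $0<\theta<1$, let $C^\theta$ be the Banach space of bounded, uniformly $\theta$-H\"older functions on $\R$. The space $C^0$ consists of the bounded continuous functions. A \emph{$C^\theta$ input} is an element of $C^\theta$ that vanishes for $t\le0$.

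\section{A class of systems and a scale of Hamiltonians}\label{sec:class}
As in \cite{SW}, we consider for $\xi\in[0,1]$ and $t\ge0$ the system
\begin{equation}\label{eq:system}
\begin{gathered}
 \frac{\partial x}{\partial t}=P_1\frac{\partial}{\partial\xi}(\Ham x)+P_0(\Ham x),\qquad x(\cdot,0)=0,\\
 u(t)=\WB\begin{bmatrix}(\Ham x)(1,t)\\(\Ham x)(0,t)\end{bmatrix},\qquad
 y(t)=\WC\begin{bmatrix}(\Ham x)(1,t)\\(\Ham x)(0,t)\end{bmatrix}.
\end{gathered}
\end{equation}
By a \emph{system} we always mean one that satisfies the following.

\begin{assumption}\label{ass}
\begin{enumerate}
\item $P_1\in\C^{n\times n}$ is self-adjoint and invertible, and $P_0\in L^\infty([0,1],\C^{n\times n})$.
\item $\Ham\in C^1([0,1],\C^{n\times n})$ is pointwise self-adjoint and positive definite.
\item $\WB,\WC\in\C^{n\times2n}$, and $\left[\begin{smallmatrix}\WB\\ \WC\end{smallmatrix}\right]$ is invertible.
\item The operator $Ax=P_1(\Ham x)'+P_0\Ham x$, defined on those $x\in H^1$ that satisfy the boundary condition $u=0$, generates a $C_0$-semigroup on $L^2([0,1],\C^n)$.
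\end{enumerate}
\end{assumption}

Let $Q_\pm$ be the square roots of the positive and negative parts of $P_1$. The incoming and outgoing waves are
\[
 \win=Q_+(\Ham x)(1,\cdot)+Q_-(\Ham x)(0,\cdot),\qquad
 \wout=Q_-(\Ham x)(1,\cdot)+Q_+(\Ham x)(0,\cdot).
\]

\begin{dfntn}
A system is called
\begin{enumerate}
\item \emph{exponentially stable} if its semigroup is;
\item \emph{BIBO stable} if there is a $c$ such that $\|y\|_{L^\infty(0,t)}\le c\|u\|_{L^\infty(0,t)}$ for all $t>0$ and all $u\in C_c^\infty((0,\infty),\C^n)$;
\item \emph{strictly dissipative} if $P_0=0$ and the input has the form $u=K(\win-M\wout)$, with $K$ invertible and $\|M\|<1$.
\end{enumerate}
\end{dfntn}

By \cite[Sec.~3.2]{SW}, the condition on the input in (3) is equivalent to the strict matrix inequality in the first conjecture of \cite[Sec.~5.1]{SW}. For strictly dissipative data, Assumption~\ref{ass}(4) is automatic and the system is exponentially stable \cite[Thm.~7.2.4, Lem.~9.1.4]{JZ}.

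\subsection{The transfer function}
Let $\Psi^s_\xi$ be the propagator across $[0,\xi]$ of
\begin{equation}\label{eq:ode}
 v'=P_1^{-1}(s\Ham^{-1}-P_0)v .
\end{equation}
For $s\in\rho(A)$ the transfer function is \cite[Sec.~3.1]{SW}
\begin{equation}\label{eq:G}
 \G(s)=\WC\begin{bmatrix}\Psi_1^s\\ I\end{bmatrix}\Delta(s)^{-1},\qquad
 \Delta(s)=\WB\begin{bmatrix}\Psi_1^s\\ I\end{bmatrix}.
\end{equation}
Here $\Delta(s)$ is invertible, since a vector in its kernel would give an eigenfunction of $A$. In the dissipative case, the bound on $\Delta^{-1}$ in the next lemma is due to \cite{TW}.

\begin{lmm}\label{lem:Hinf}
For an exponentially stable system, $\Delta^{-1}$ is bounded on $i\R$, and $\G$ is holomorphic and bounded on $\{\re s>-\varepsilon\}$ for some $\varepsilon>0$.
\end{lmm}
\begin{proof}
Since $\Ham^{-1}P_1^{-1}\Ham^{-1}$ is self-adjoint, solutions of \eqref{eq:ode} satisfy
\[
 |(v^*\Ham^{-1}v)'|\le C(1+|\re s|)\,v^*\Ham^{-1}v .
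\]
Hence $\Psi_\xi^s$ and its inverse are bounded on vertical strips, uniformly in $\xi$.

Choose $\varepsilon$ such that $(s-A)^{-1}$ is uniformly bounded for $\re s\ge-\varepsilon$. Given $u_0\in\C^n$, choose $v_0,v_1$ with $\WB\left[\begin{smallmatrix}v_1\\v_0\end{smallmatrix}\right]=u_0$ and $|v_0|+|v_1|\le C|u_0|$. For any $v\in H^1$ with $v(0)=v_0$ and $v(1)=v_1$, put
\[
 f=s\Ham^{-1}v-P_1v'-P_0v,\qquad z=v-\Ham(s-A)^{-1}f .
\]
Then $z$ solves \eqref{eq:ode} and $\WB\left[\begin{smallmatrix}z(1)\\z(0)\end{smallmatrix}\right]=u_0$, so $z(\xi)=\Psi^s_\xi\Delta(s)^{-1}u_0$.

First take $v(\xi)=\Psi_\xi^s\bigl((1-\xi)v_0+\xi(\Psi_1^s)^{-1}v_1\bigr)$, so that $f=-P_1\Psi^s_\xi((\Psi_1^s)^{-1}v_1-v_0)$. This gives $\|z\|_2\le C|u_0|$ for $-\varepsilon\le\re s\le0$. Thus $\Delta^{-1}$ and $\G$ are bounded on this strip. Next take $v$ affine. Then $\|z\|_2\le C(1+|s|)|u_0|$, and \eqref{eq:ode} gives $\|z\|_{H^1}\le C(1+|s|)^2|u_0|$ for $\re s\ge-\varepsilon$. So $\G$ is polynomially bounded on this half-plane, and the Phragm\'en--Lindel\"of principle shows that it is bounded.
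\end{proof}

The input-output map of an exponentially stable system therefore extends to the bounded causal operator on $L^2$ given by $\hat y(\omega)=\G(i\omega)\hat u(\omega)$, and by causality to $L^2_{\mathrm{loc}}$. Outputs of non-smooth inputs are understood in this sense.

\subsection{Denjoy--Carleman classes}
\begin{dfntn}
A \emph{weight sequence} is a positive, logarithmically convex sequence $L=(L_k)_{k\ge0}$ with $L_0=1$. The class $C^L$ consists of those $f\in C^\infty([0,1])$ for which $\|f^{(k)}\|_\infty\le CR^kL_k$ for some $C,R$ and all $k$. It is \emph{quasianalytic} if no nonzero element is flat at any point. We put
\[
 \|f\|_L=\sup_{k\ge0}\frac{\|f^{(k)}\|_\infty}{2^kL_k}.
\]
\end{dfntn}

Since $L_jL_{k-j}\le L_k$, the class $C^L$ is an algebra. By the Denjoy--Carleman theorem \cite[Sec.~1.3]{Ho}, it is quasianalytic if and only if $\sum_kL_{k-1}/L_k=\infty$. The choice $L_k=k!$ gives the real analytic functions. The Gevrey classes, with $L_k=k!^{\,a}$ and $a>1$, are not quasianalytic. We need the following standard fact.

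\begin{lmm}\label{lem:cutoff}
Let $C^L$ be non-quasianalytic and let $J\subset[0,1]$ be an open interval. There is a $\chi\in C_c^\infty(J,[0,1])$, equal to $1$ near the midpoint of $J$, such that
\[
 \|\chi F\|_L\le C_r\sup_{|\im\xi|<r}\|F(\xi)\|
\]
for every $r>0$ and every $F$ holomorphic on the strip $|\im\xi|<r$.
\end{lmm}
\begin{proof}
The sequence $a_k=L_{k-1}/L_k$ is non-increasing and summable. Hence $ka_k\to0$, and so $k!\,r^{-k}\le C_rL_k$. Put $a_k'=\min(a_k,\alpha)$, with $\alpha>0$ so small that $\sum a_k'<|J|/4$. Let $\chi$ be the convolution of the indicator function of the middle half of $J$ with the uniform probability densities on all the intervals $[-a_k',a_k']$. Then $\|\chi^{(k)}\|_\infty\le(a_1'\cdots a_k')^{-1}\le CL_k$, because $a_k'=a_k$ for large $k$. Cauchy's estimates and the Leibniz rule finish the proof.
\end{proof}

\section{Sufficient conditions for bounded outputs}\label{sec:positive}

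\subsection{Regularity of the input}
\begin{prpstn}\label{prop:holder}
For every exponentially stable system and every $\theta\in(1/2,1)$ there is a $c$ such that $\|y\|_\infty\le c\|u\|_{C^\theta}$ for all $C^\theta$ inputs.
\end{prpstn}
\begin{proof}
By causality we may assume that $u$ has compact support. By Lemma~\ref{lem:Hinf}, $\G$ and $\G'$ are bounded on $i\R$. Let $1=\sum_{j\ge0}\varphi_j$ be a smooth dyadic partition of unity, and let $\tilde\varphi_j$ be dyadic cut-offs with $\tilde\varphi_j\varphi_j=\varphi_j$. Define $k_j$ by $\hat k_j=\varphi_j\G(i\,\cdot)$. Then
\[
 \|k_j\|_1\le C(\|\hat k_j\|_2+\|\hat k_j'\|_2)\le C2^{j/2},\qquad
 \|\tilde\varphi_j(D)u\|_\infty\le C2^{-j\theta}\|u\|_{C^\theta}.
\]
The claim follows from $y=\sum_jk_j*\tilde\varphi_j(D)u$.
\end{proof}

\subsection{Regularity of the Hamiltonian}
Let $\mathcal W$ be the algebra of Fourier transforms of finite measures on $\R$ without singular continuous part. The theorem of Wiener and Pitt \cite{WP} states that if $f\in\mathcal W$ and $\inf_\R|f|>0$, then $1/f$ is the Fourier transform of a finite measure.

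\begin{lmm}\label{lem:measure}
On a compact interval, let $\Lambda=\diag(\nu_1,\dots,\nu_n)$ be real and continuous, and let $E$ be a bounded measurable matrix function. As a function of $\omega$, the propagator of $w'=(i\omega\Lambda+E)w$ is the Fourier transform of a finite measure. If each $\nu_i-\nu_j$ vanishes either identically or only on a null set, then its entries lie in $\mathcal W$.
\end{lmm}
\begin{proof}
Let $E_0$ consist of those entries $E_{ij}$ for which $\nu_i\equiv\nu_j$. The fundamental matrix of $w'=E_0w$ has the same block structure, so it commutes with $\Lambda$. After conjugating by it, we may assume $E_0=0$.

Expand the propagator in powers of $E$. The term of order zero is the transform of an atomic measure. An entry of the term of order $k\ge1$ is a sum of at most $n^k$ integrals
\[
 \int_{\xi_1<\dots<\xi_k}E_{i_ki_{k-1}}(\xi_k)\cdots E_{i_1i_0}(\xi_1)\,e^{i\omega\phi}\dd\xi_1\cdots\mathrm d\xi_k,\qquad
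 \phi=\sum_{l=0}^k\int_{\xi_l}^{\xi_{l+1}}\nu_{i_l},
\]
where $\xi_0$ and $\xi_{k+1}$ are the endpoints of the interval. Each integral is the transform of the image under $-\phi$ of a density with $L^1$ norm at most $C^k/k!$. The series thus converges in total variation. Under the additional hypothesis, $\partial\phi/\partial\xi_1=(\nu_{i_0}-\nu_{i_1})(\xi_1)$ is nonzero almost everywhere in every nonzero integral. As $\phi$ is $C^1$, these image measures are absolutely continuous.
\end{proof}

We say that a matrix function $S$ has \emph{finite contact} at $\xi_0$ if there are $c>0$ and $N\ge0$ such that, for all $\xi\ne\xi_0$ near $\xi_0$, any two distinct eigenvalues of $S(\xi)$ differ by at least $c|\xi-\xi_0|^N$. Multiple eigenvalues are allowed.

\begin{lmm}\label{lem:diag}
Let $S$ be smooth and self-adjoint with finite contact at $\xi_0\in[0,1]$. Near $\xi_0$ there is a smooth unitary $V$ with $V^*SV=\diag(\alpha_1,\dots,\alpha_n)$, where each $\alpha_i-\alpha_j$ vanishes either identically or at most at $\xi_0$.
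\end{lmm}
\begin{proof}
We use induction on $n$, as in \cite{AKLM}, and may assume $\tr S=0$. If $S$ is flat at $\xi_0$, finite contact forces all its eigenvalues to coincide near $\xi_0$, so $S=0$ there. Otherwise $S=(\xi-\xi_0)^lS_1$ with $S_1$ smooth and $S_1(\xi_0)\ne0$. Being traceless, $S_1(\xi_0)$ has two distinct eigenvalues. Riesz projections then split $S_1$ near $\xi_0$, smoothly and unitarily, into two smaller blocks with disjoint spectra. Both blocks inherit finite contact.
\end{proof}

\begin{thrm}\label{thm:positive}
An exponentially stable system with $\Ham\in C^\infty$ is BIBO stable if $P_1\Ham$ has finite contact at every point. This is the case if
\begin{enumerate}
\item the entries of $\Ham$ belong to a quasianalytic class $C^L$, or
\item $P_1$ does not have two eigenvalues of the same sign, counting multiplicity.
\end{enumerate}
\end{thrm}
\begin{proof}
The matrix $S=\Ham^{1/2}P_1\Ham^{1/2}$ has the same eigenvalues as $P_1\Ham$. Divide $[0,1]$ into finitely many intervals on each of which Lemma~\ref{lem:diag} applies. There the substitution $v=\Ham^{1/2}Vw$ turns \eqref{eq:ode}, with $s=i\omega$, into the equation of Lemma~\ref{lem:measure} with $\nu_i=1/\alpha_i$. So $\Psi_1^{i\omega}$ has entries in $\mathcal W$, and $\det\Delta(i\,\cdot)\in\mathcal W$. By Lemma~\ref{lem:Hinf} this determinant is bounded away from zero. The Wiener--Pitt theorem, Cramer's rule and \eqref{eq:G} give $\G(i\,\cdot)=\hat h$ for a finite measure $h$. By causality $h$ is supported in $[0,\infty)$, and BIBO stability follows from $y=h*u$.

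In case (1), let $r$ be the largest number of distinct eigenvalues of $P_1\Ham(\xi)$ for $\xi\in[0,1]$, and put
\[
 \mathfrak d=\det\bigl(\tr(P_1\Ham)^{i+j}\bigr)_{i,j=0}^{r-1}\in C^L .
\]
The Vandermonde factorisation of this Hankel matrix shows that $\mathfrak d=0$ where there are fewer than $r$ distinct eigenvalues. Elsewhere $\mathfrak d$ equals $\prod_{i<j}(\alpha_i-\alpha_j)^2$, taken over the distinct eigenvalues, times the product of their multiplicities. Thus $\mathfrak d\not\equiv0$, and by quasianalyticity it vanishes only to finite order. As the eigenvalues are bounded, this gives finite contact. In case (2), the eigenvalues of $S$ are simple by Sylvester's law of inertia.
\end{proof}

\section{Hamiltonians that focus bounded signals}\label{sec:negative}

\subsection{Reduction to two channels}
For a bounded self-adjoint $2\times2$ function $B$ on $[0,1]$, put $\beta(B)=\int\|B\|$, and let $\Phi_B(\omega)$ be the propagator of $z'=i\omega Bz$. It is unitary for real $\omega$. We shall repeatedly use Duhamel's estimate: for self-adjoint $B_1$ and $B_2$, the propagators of $z'=iB_1z$ and $z'=iB_2z$ differ by at most $\int\|B_1-B_2\|$. In particular,
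\begin{equation}\label{eq:lip}
 \|\Phi_B(\omega)-\Phi_B(\omega')\|\le\beta(B)|\omega-\omega'|,\qquad\Phi_B(0)=I .
\end{equation}
The functions $\Phi_B^{\pm1}$ are entire and bounded by $e^{\beta(B)|\im\omega|}$. By the Paley--Wiener theorem, $\Phi_B(D)^{\pm1}$ are convolutions with distributions supported in $[-\beta(B),\beta(B)]$. We write
\[
 T_B=\Phi_B(D)^{-1},\qquad \mathcal X_\theta=\{f\in C^\theta(\R,\C^2):\supp f\subset[-\tfrac15,\tfrac15]\}.
\]

\emph{Throughout this section, $P_1$ has two eigenvalues of the same sign, counting multiplicity.} The reflection $\xi\mapsto1-\xi$ replaces $P_1$ by $-P_1$ and preserves $\win$ and $\wout$. After a unitary change of basis, we may thus assume that $P_1$ is diagonal and that its first two entries are positive. For smooth $B$ with $\|B\|_\infty\le1/20$ put
\begin{equation}\label{eq:HB}
 \Ham_B=|P_1|^{-1/2}\diag\bigl((I+B)^{-1},I_{n-2}\bigr)|P_1|^{-1/2}.
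\end{equation}

\begin{lmm}\label{lem:transfer}
Consider a strictly dissipative system with Hamiltonian $\Ham_B$. For $f\in\mathcal X_0$, the output of the input $u(t)=K\left[\begin{smallmatrix}f(t-1/5)\\0\end{smallmatrix}\right]$ satisfies
\[
 \|T_Bf\|_{L^p(\R)}\le C\|y\|_{L^p(0,2)},\qquad1\le p\le\infty .
\]
\end{lmm}
\begin{proof}
With $w=|P_1|^{1/2}v$, equation \eqref{eq:ode} reads $w'=s\sgn(P_1)\diag(I+B,I_{n-2})w$. Hence $\wout=U(D)\win$ with the unitary symbol $U(\omega)=e^{-i\omega}\diag(\Phi_B(\omega)^{-1},I_{n-2})$. Therefore
\[
 \wout=U(D)\sum_{k\ge0}(MU(D))^kK^{-1}u\quad\text{in }L^2 .
\]
Since $U(D)$ delays by at least $19/20$, the terms with $k\ge1$ vanish for $t<19/10$. The term with $k=0$ is $\left[\begin{smallmatrix}(T_Bf)(t-6/5)\\0\end{smallmatrix}\right]$ and is supported in $[19/20,29/20]$. On this interval $u=0$, so $|\wout|\le C|y|$ by Assumption~\ref{ass}(3).
\end{proof}

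\subsection{A smooth example}
The mechanism is easiest to see in $C^\infty$, where it also settles the endpoint of Proposition~\ref{prop:holder}.

\begin{prpstn}\label{prop:RS}
There is a Hamiltonian $\Ham\in C^\infty$ such that every strictly dissipative system with the data $P_1,\Ham$ has a compactly supported $C^{1/2}$ input whose output is not in $L^\infty(0,2)$.
\end{prpstn}
\begin{proof}
Let $\chi_k\ge0$ be rescaled copies of one bump function, with integral $1$ and support in $(\frac1{k+1},\frac1k)$. Put $d_k=\varepsilon2^{-k}$ and $B=\sum_{k\ge1}d_k\chi_k\sigma_{(k)}$, where $\sigma_{(k)}$ alternates between $\sigma_3$ and $\sigma_1$. Then $B$ is smooth, and $\|B\|_\infty\le1/20$ for small $\varepsilon$. We have $\Phi_B=\Pi_m\Phi_{B_{>m}}$, where $B_{>m}$ is the tail of the sum, $\beta(B_{>m})=d_m$, and
\[
 \Pi_m(\omega)=e^{i\omega d_1\sigma_{(1)}}\cdots e^{i\omega d_m\sigma_{(m)}}=\sum_{\varsigma\in\{\pm1\}^m}\Gamma_\varsigma e^{i\omega\,\varsigma\cdot d}.
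\]
Unit eigenvectors of $\sigma_1$ and $\sigma_3$ have inner products of modulus $2^{-1/2}$, so $\|\Gamma_\varsigma\|=2^{-(m-1)/2}$. The points $\varsigma\cdot d=\sum_{k\le m}\varsigma_kd_k$ are $2d_m$-separated.

Fix $\varphi\in C_c^\infty(\R)$ with $\varphi(0)=1$, dilated so that $\int|\omega\hat\varphi(\omega)|\dd\omega\le\pi$. Put $\psi_m(t)=\varphi(t/d_m)e_1$ and $g_m=\Pi_m(D)\psi_m$. Then
\[
 \|g_m\|_\infty\le C2^{-m/2},\qquad\|g_m'\|_\infty\le C2^{m/2},
\]
and $g_m\in\mathcal X_{1/2}$ for all $m$ beyond some $m_0$. Since $\sum_m\min(2^{-m/2},|t|2^{m/2})\le C|t|^{1/2}$, the sums $\sum_{m_0<m\le N}g_m$ are bounded in $\mathcal X_{1/2}$.

On the other hand, $T_Bg_m=T_{B_{>m}}\psi_m$, so Fourier inversion and \eqref{eq:lip} give $|(T_Bg_m)(0)-e_1|\le1/2$. The images of these sums are thus unbounded in $L^\infty$. By the closed graph theorem, $T_Bf\notin L^\infty$ for some $f\in\mathcal X_{1/2}$. Now apply Lemma~\ref{lem:transfer}.
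\end{proof}

\subsection{A cascade of avoided crossings}
In this example, $B$ is flat between any two consecutive factors. A class that is close to being quasianalytic leaves little room for flat points. We therefore produce a long Rudin--Shapiro product with an analytic coefficient and a single cut-off, at the price that it works near one frequency $\lambda$ only.

We use the Landau--Zener formula \cite{Ze}: for real $\gamma$, the diagonal entries of the propagator of
\begin{equation}\label{eq:LZ}
 \frac{\mathrm dz}{\mathrm d\zeta}=i(\pm\zeta\sigma_3+\gamma\sigma_1)z
\end{equation}
across $[-Y,Y]$ have squared moduli that tend to $e^{-\pi\gamma^2}$ as $Y\to\infty$. We fix $\gamma=(\pi^{-1}\log2)^{1/2}$. By unitarity, the moduli of all four entries then tend to $2^{-1/2}$.

\begin{prpstn}\label{prop:cell}
Let $C^L$ be non-quasianalytic, let $J\subset[0,1]$ be an open interval, and let $0<\eta<1$. For all large $\lambda$ there are a real symmetric $B_\lambda\in C_c^\infty(J,\R^{2\times2})$ and functions $\psi_\lambda,g_\lambda\in C_c^\infty((-\frac1{10},\frac1{10}),\C^2)$ with the following properties.
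\begin{enumerate}
\item $\|(I+B_\lambda)^{-1}-I\|_L\to0$ as $\lambda\to\infty$, and $\Phi_{B_\lambda}$ is the Fourier transform of a finite measure.
\item $\|\psi_\lambda\|_2=1$ and $\supp\psi_\lambda\subset[-\lambda^{\eta-1},\lambda^{\eta-1}]$.
\item $\|g_\lambda\|_\infty+\lambda^{-1}\|g_\lambda'\|_\infty\le\lambda^\eta$.
\item $\|\Phi_{B_\lambda}(D)\psi_\lambda-g_\lambda\|_2\to0$ as $\lambda\to\infty$.
\end{enumerate}
\end{prpstn}
\begin{proof}
Translate the midpoint of $J$ to $0$, and take $\chi$ from Lemma~\ref{lem:cutoff}, with $\chi=1$ on $[-\ell,\ell]$. For $0<\delta<1/10$ define
\[
 \tanh\varrho=\frac1{1+\delta},\qquad\kappa=(1+\delta)\frac{2\log2}{\pi}<\frac12,\qquad r=\frac{\kappa\delta\ell}2 .
\]
As $\varrho=\frac12\log(1+2/\delta)$, we can fix $\delta$ so that $\delta(\varrho+4)\le\eta$. Constants below may depend on these choices, but not on $\lambda$, on $\omega\in\R$ or on the index $k$.

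\smallskip\noindent\emph{Step 1: The coefficient.}
Put $q=\delta\log\lambda$ and $m=\lfloor(1-4\delta)\log\lambda/(\kappa\pi)\rfloor$, and define
\begin{gather*}
 \mu(\tau)=\lambda^{1-3\delta}\cosh(\tau/q)^{-\kappa q},\\
 b=b_3\sigma_3+b_1\sigma_1,\qquad b_3(\tau)=\frac{\mu(\tau)}{\lambda}\cos\Bigl(\tau-\frac\pi4\Bigr),\qquad b_1(\tau)=\frac{\gamma\sqrt{\mu(\tau)}}{\lambda}.
\end{gather*}
Then
\begin{equation}\label{eq:mu}
 (\log\mu)'=-\kappa\tanh(\tau/q),\qquad
 \lambda^{1-3\delta}e^{-\kappa|\tau|}\le\mu(\tau)\le\lambda^{1-2\delta}e^{-\kappa|\tau|}.
\end{equation}
Since $e^{-\kappa\pi m}$ is comparable to $\lambda^{4\delta-1}$, it follows that
\begin{equation}\label{eq:core}
 \mu(\tau)\ge c\lambda^\delta\quad\text{for }|\tau|\le(m+1)\pi,\qquad
 \int_{|\tau|\ge(m-1)\pi}\|b\|\dd\tau\le C\lambda^{2\delta-1}.
\end{equation}

Let $\widetilde B(\xi)=\frac qr\,b(\frac qr\xi)$. For $|\im\xi|<r$ we have $\re\cosh(\xi/r)\ge\cos1>1/2$ and $|\cos(q\xi/r-\pi/4)|\le e^q=\lambda^\delta$. So $\widetilde B$ is holomorphic on this strip, which does not depend on $\lambda$, and there
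\[
 \|\widetilde B\|\le\frac qr\bigl(\lambda^{-\delta}+\lambda^{-1/2}\bigr)\longrightarrow0 .
\]
Define $B_\lambda$ by
\[
 (I+B_\lambda)^{-1}=I+\chi\bigl((I+\widetilde B)^{-1}-I\bigr).
\]
The first claim in (1) follows from Lemma~\ref{lem:cutoff}. Since $b_1>0$, a smooth rotation diagonalises $\widetilde B$, and with it $B_\lambda$. So the second claim follows from Lemma~\ref{lem:measure}.

From now on we use the variable $\tau=q\xi/r$. For large $\lambda$ we have $\|B_\lambda\|\le2\|\widetilde B\|$ pointwise, and the choice of $r$ ensures that $\chi=1$ for $|\tau|\le(m+1)\pi$. In that range the ODE is $\mathrm dz/\mathrm d\tau=i\omega bz$. For $|k|\le m$ put
\[
 \tau_k=k\pi-\frac\pi4,\qquad\mu_k=\mu(\tau_k),\qquad Y=(\log\lambda)^2,\qquad\varepsilon_k=\frac Y{\sqrt{\mu_k}} .
\]
The $\tau_k$ are consecutive zeros of $b_3$, and $\lambda^{-1/2}\le\varepsilon_k\le CY\lambda^{-\delta/2}$.

\smallskip\noindent\emph{Step 2: The crossings.}
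For $|k|<m$, let $Z_k$ be the propagator across $[\tau_k-\varepsilon_k,\tau_k+\varepsilon_k]$ at $\omega=\lambda$. Substitute $\tau=\tau_k+\zeta/\sqrt{\mu_k}$, with $|\zeta|\le Y$. By \eqref{eq:mu} we have $\mu/\mu_k=1+O(\varepsilon_k)$, and the equation becomes
\[
 \frac{\mathrm dz}{\mathrm d\zeta}=i\bigl((-1)^k\zeta\sigma_3+\gamma\sigma_1+O(Y^2\lambda^{-\delta/2})\bigr)z .
\]
By Duhamel's estimate, $Z_k$ differs from the propagator of \eqref{eq:LZ} by $O(Y^3\lambda^{-\delta/2})$. Hence all entries of $Z_k$ have modulus $2^{-1/2}+o(1)$, uniformly in $k$. The integral of $\|b\|$ over this interval is $O(Y^2/\lambda)$. By \eqref{eq:lip}, the propagator at an arbitrary $\omega$ is therefore
\[
 Z_k+O(|\omega-\lambda|Y^2/\lambda).
\]

\smallskip\noindent\emph{Step 3: Between the crossings.}
For $-m\le k<m$, let $I_k=[\tau_k+\varepsilon_k,\tau_{k+1}-\varepsilon_{k+1}]$. There $b_3$ has the sign $(-1)^k$, and
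\[
 b=(-1)^k\|b\|\,R_\vartheta\sigma_3R_\vartheta^{-1},\qquad
 \vartheta=\frac12\arctan\frac{\gamma}{\sqrt\mu\cos(\tau-\pi/4)},
\]
where $R_\vartheta$ is the rotation by $\vartheta$. On $[\tau_k,\tau_{k+1}]$ the function $\mu$ is comparable to $\mu_k$, and $|\mu'|\le\mu$. Hence $|\vartheta|\le C/Y$ on $I_k$, and
\[
 \int_{I_k}|\vartheta'|\le\frac C{\sqrt{\mu_k}}\int_{I_k}\frac{\mathrm d\tau}{\cos^2(\tau-\pi/4)}\le\frac CY .
\]
Apply Duhamel's estimate to the equation for $R_\vartheta^{-1}z$. It shows that the propagator across $I_k$ is $\exp((-1)^ki\omega\tilde d_k\sigma_3)+O(1/Y)$, uniformly in $\omega$, where $\tilde d_k=\int_{I_k}\|b\|$.

Put $d_k=\int_{\tau_k}^{\tau_{k+1}}|b_3|$. The parts of $[\tau_k,\tau_{k+1}]$ outside $I_k$ contribute $O(Y^2/\lambda)$ to $d_k$, and
\[
 0\le\int_{I_k}(\|b\|-|b_3|)\le\int_{I_k}\frac{b_1^2}{|b_3|}
 =\frac{\gamma^2}\lambda\int_{I_k}\frac{\mathrm d\tau}{|\cos(\tau-\pi/4)|}\le\frac{C\log\lambda}\lambda .
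\]
So $|\tilde d_k-d_k|\le CY^2/\lambda$. Up to an error $O(1/Y+|\omega-\lambda|Y^2/\lambda)$, the propagator across $I_k$ is thus the diagonal unitary matrix
\[
 \Theta_k(\omega)=\exp\bigl((-1)^ki\,(\lambda\tilde d_k+(\omega-\lambda)d_k)\,\sigma_3\bigr).
\]

\smallskip\noindent\emph{Step 4: The product.}
The two pieces $\tau\le\tau_{-m}+\varepsilon_{-m}$ and $\tau\ge\tau_m-\varepsilon_m$ remain. Let $Z_{-m}$ and $Z_m$ be their propagators at $\omega=\lambda$. By \eqref{eq:lip} and \eqref{eq:core}, these change by $O(\lambda^{2\delta-1}|\omega-\lambda|)$ when $\lambda$ is replaced by $\omega$. Put
\[
 \Pi(\omega)=Z_m\Theta_{m-1}(\omega)Z_{m-1}\cdots Z_{-m+1}\Theta_{-m}(\omega)Z_{-m}.
\]
Errors add in a product of unitary matrices, and $m=O(\log\lambda)$. Hence
\begin{equation}\label{eq:approx}
 \|\Phi_{B_\lambda}(\omega)-\Pi(\omega)\|\le C\Bigl(\frac1{\log\lambda}+\lambda^{2\delta-1}|\omega-\lambda|\Bigr),\qquad\omega\in\R .
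\end{equation}
Splitting each $\Theta_k$ into its two diagonal entries gives
\[
 \Pi(\omega)=\sum_{\varsigma\in\{\pm1\}^{2m}}\Gamma_\varsigma e^{i\omega\,\varsigma\cdot d},\qquad d=(d_{-m},\dots,d_{m-1}).
\]
Here $\|\Gamma_\varsigma\|$ is the modulus of a product of one entry from each $Z_k$ with $|k|<m$. Since $e^{\kappa\pi}=4^{1+\delta}$, we have $2^{-m}\le C\lambda^{-(1-4\delta)/(2+2\delta)}$. Step~2 now yields
\begin{equation}\label{eq:coeff}
 \|\Gamma_\varsigma\|\le(2^{-1/2}+o(1))^{2m-1}\le\lambda^{-1/2+5\delta/2+o(1)} .
\end{equation}

\smallskip\noindent\emph{Step 5: The delays.}
As $\mu$ is even, $d_k=a(|k\pi+\pi/4|)$ with
\[
 a(\tau)=\frac1\lambda\int_{-\pi/2}^{\pi/2}\mu(\tau+v)\cos v\dd v .
\]
For $-m\le k<m$, the numbers $|k\pi+\pi/4|$ run exactly once through $\pi/4+l\pi/2$, $0\le l<2m$. This interlacing is the reason for the shift by $\pi/4$. By \eqref{eq:mu} and $\frac\pi2\kappa\tanh\varrho=\log2$, we have
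\[
 a(\tau+\pi/2)\le\tfrac12a(\tau)\quad\text{for }\tau\ge\varrho q+\pi/2 .
\]
So, apart from at most $\varrho q+2$ of them, the $d_k$ can be ordered so that each is at most half its predecessor. The signed sums of such a sequence are separated by twice its last term, which is at least $c\lambda^{\delta-1}$ by \eqref{eq:core}. There are at most $4\lambda^{\delta\varrho}$ choices of signs for the exceptional terms. With $\Omega=\lambda^{1-3\delta}$ we obtain
\begin{equation}\label{eq:count}
 \#\{\varsigma:|t+\varsigma\cdot d|\le1/\Omega\}\le C\lambda^{\delta\varrho+2\delta}\quad\text{for all }t\in\R .
\end{equation}

\smallskip\noindent\emph{Step 6: The signals.}
Fix $\varphi\in C_c^\infty((-1,1))$ with $\|\varphi\|_2=1$, and put
\[
 \psi_\lambda(t)=\Omega^{1/2}e^{i\lambda t}\varphi(\Omega t)e_1,\qquad
 g_\lambda=\Pi(D)\psi_\lambda=\sum_\varsigma\Gamma_\varsigma\psi_\lambda(\cdot+\varsigma\cdot d).
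\]
Then (2) holds. Since $\sum d_k\le C\lambda^{-2\delta}$ by \eqref{eq:mu}, the support of $g_\lambda$ shrinks to $\{0\}$. From \eqref{eq:coeff} and \eqref{eq:count} we get
\[
 \|g_\lambda\|_\infty+\lambda^{-1}\|g_\lambda'\|_\infty
 \le C\Omega^{1/2}\lambda^{\delta\varrho+2\delta}\lambda^{-1/2+5\delta/2+o(1)}
 =\lambda^{\delta(\varrho+3)+o(1)},
\]
which proves (3). Finally, by \eqref{eq:approx} and Plancherel's theorem, the norm in (4) is at most $C(1/\log\lambda+\lambda^{2\delta-1}\Omega)$, and this tends to $0$.
\end{proof}

\subsection{Failure of BIBO stability in every non-quasianalytic class}

\begin{thrm}\label{thm:negative}
Let $C^L$ be non-quasianalytic, let $P_1$ have two eigenvalues of the same sign, and let $\varepsilon>0$. There is a Hamiltonian $\Ham\in C^L$ with $\|\Ham-|P_1|^{-1}\|_L<\varepsilon$ such that every strictly dissipative system with the data $P_1,\Ham$ has the following property. For each $\theta\in[0,1/2)$ there is a compactly supported $C^\theta$ input whose output satisfies
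\[
 y\notin L^p(0,2)\quad\text{for all }p\text{ with }\frac2{1-2\theta}<p\le\infty .
\]
In particular, these systems are exponentially stable but not BIBO stable.
\end{thrm}
\begin{proof}
Take disjoint open intervals $J_1,J_2,\ldots\subset(\frac13,\frac23)$, each to the left of its predecessor. Apply Proposition~\ref{prop:cell} on $J_j$ with $\eta_j=1/(j+1)$ and $\lambda=\lambda_j$. Call the resulting objects $B_j,\psi_j,g_j$, and put $\Phi_j=\Phi_{B_j}$. Fix a small $\varepsilon'>0$, and choose $\lambda_j\ge2^j$ recursively so large that
\begin{enumerate}
\item[(i)] $\|(I+B_j)^{-1}-I\|_L\le2^{-j}\varepsilon'$ and $\|B_j\|_\infty\le1/20$;
\item[(ii)] $\|\Phi_j(D)\psi_j-g_j\|_2\le1/4$;
\item[(iii)] $\beta(B_j)\|\psi_i'\|_2\le2^{-j-2}$ for all $i<j$;
\item[(iv)] the measure with transform $\Phi_1\cdots\Phi_{j-1}$ has total variation at most $\lambda_j^{\eta_j}$.
\end{enumerate}
Let $B=\sum_jB_j$ and $\Ham=\Ham_B$. The supports are disjoint, so (i) gives $\|(I+B)^{-1}-I\|_L\le\varepsilon'$. By \eqref{eq:HB}, $\Ham$ has the required regularity and size if $\varepsilon'$ is small.

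Put $f_j=(\Phi_1\cdots\Phi_{j-1})(D)g_j$. This function is supported in $[-\frac15,\frac15]$. By (iv), Proposition~\ref{prop:cell}(3) and interpolation,
\[
 \|f_j\|_{C^\theta}\le C\lambda_j^{\theta+2\eta_j}.
\]
With $B_{>j}=\sum_{i>j}B_i$ we have $\Phi_B=\Phi_1\cdots\Phi_j\Phi_{B_{>j}}$, and so $T_Bf_j=T_{B_{>j}}T_{B_j}g_j$. Unitarity, (ii), (iii) and \eqref{eq:lip} give
\[
 \|T_Bf_j-\psi_j\|_2\le\tfrac14+\beta(B_{>j})\|\psi_j'\|_2\le\tfrac12 .
\]
Hence $|\langle T_Bf_j,\psi_j\rangle|\ge1/2$.

Let $\frac12-\frac1p>\theta$, and let $p'$ be the conjugate exponent. By Proposition~\ref{prop:cell}(2) we have $\|\psi_j\|_{p'}\le(2\lambda_j^{\eta_j-1})^{1/2-1/p}$. The bounded functionals $f\mapsto\langle T_Bf,\psi_j\rangle/\|\psi_j\|_{p'}$ on $\mathcal X_\theta$ therefore have norms at least
\[
 c\,\lambda_j^{(1-\eta_j)(1/2-1/p)-\theta-2\eta_j}\longrightarrow\infty .
\]
By the Banach--Steinhaus theorem, their values are unbounded for all $f$ in a residual subset of $\mathcal X_\theta$. For these $f$ we have $T_Bf\notin L^p$. Intersect these sets along a sequence of exponents decreasing to $2/(1-2\theta)$. As $T_Bf$ has compact support, we obtain a single $f\in\mathcal X_\theta$ with $T_Bf\notin L^p$ for all $p\in(2/(1-2\theta),\infty]$. Lemma~\ref{lem:transfer} provides the required input. A BIBO estimate would extend to this input by smooth approximation and $L^2$ continuity, so no such estimate holds.
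\end{proof}

\begin{rmrk}
\begin{enumerate}
\item The exponent $2/(1-2\theta)$ cannot be lowered. For $0<\theta<1/2$, a compactly supported $C^\theta$ input lies in $H^{\theta'}(\R)$ for all $\theta'<\theta$. By Lemma~\ref{lem:Hinf} so does its output, which is thus in $L^p$ for $2\le p<2/(1-2\theta)$. For $\theta=0$ the output is in $L^2$.
\item If $P_1$, $\WB$ and $\WC$ are real, then $\Ham$ can be taken real, and the real or the imaginary part of the input has the stated property.
\end{enumerate}
\end{rmrk}

Theorems~\ref{thm:positive} and~\ref{thm:negative} together answer the question from the introduction.

\begin{crllr}\label{cor:main}
Let $L$ be a weight sequence, and let $P_1$ have two eigenvalues of the same sign. For the systems with this $P_1$ and with $\Ham\in C^L$, the following are equivalent.
\begin{enumerate}
\item $C^L$ is quasianalytic, that is, $\sum_kL_{k-1}/L_k=\infty$.
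\item Every exponentially stable system is BIBO stable.
\item Every strictly dissipative system is BIBO stable.
\item For every strictly dissipative system there is a $\theta\in[0,1/2)$ such that all compactly supported $C^\theta$ inputs have bounded outputs.
\end{enumerate}
\end{crllr}
\begin{proof}
Theorem~\ref{thm:positive} gives (1)$\Rightarrow$(2). Strictly dissipative systems are exponentially stable, so (2)$\Rightarrow$(3). Approximation gives (3)$\Rightarrow$(4). Finally, (4)$\Rightarrow$(1) follows from Theorem~\ref{thm:negative}, applied with $u=\win$ and $y=\wout$.
\end{proof}

The failure does not originate at the boundary.

\begin{crllr}\label{cor:cauchy}
Let $C^L$ be non-quasianalytic. There is a real symmetric, positive definite $2\times2$ function $\Ham$ on $\R$, of class $C^L$ and equal to $I$ outside $(\frac13,\frac23)$, such that the time-one solution operator of $\partial_tv=\Ham(\xi)\partial_\xi v$ is unbounded on $L^p(\R,\C^2)$ for every $p\in[1,\infty]\setminus\{2\}$.
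\end{crllr}
\begin{proof}
Let $\Ham=(I+B)^{-1}$ with $B$ from the proof of Theorem~\ref{thm:negative}, and let $B^\xi$ be $B$ times the indicator function of $[\xi,\infty)$. For $f\in L^2$ supported in $[-\frac15,\frac15]$, the function $v(\xi,t)=(T_{B^\xi}f)(t+\xi-1)$ solves the equation and is supported in $|t+\xi-1|\le\frac14$. Hence $v(\cdot,0)=f(\cdot-1)$ and $v(\cdot,1)=T_Bf$. For $p>2$, the claim follows from the case $\theta=0$ of that proof.

Suppose that the solution operator is bounded for some $p<2$. The kernel of $T_B$ has compact support, so a decomposition of $\R$ into short intervals shows that $T_B$ is bounded on $L^p(\R)$. Its entries are scalar Fourier multipliers, so it is also bounded on $L^{p'}(\R)$. This is a contradiction.
\end{proof}

\section{Conclusion}
\subsection{Consequences for the conjectures}
Proposition~\ref{prop:RS} and Theorem~\ref{thm:negative} disprove the first and the last conjecture of \cite[Sec.~5.1]{SW}, already for $n=2$, $P_1=I$, $P_0=0$ and $M=0$. For quasianalytic Hamiltonians, Theorem~\ref{thm:positive} proves the last conjecture, and the first one when $P_0=0$. By Lemma~\ref{lem:measure}, our $2\times2$ counterexamples admit no $C^1$ diagonalisation, so they do not conflict with the theorems of \cite{SW}. Corollary~\ref{cor:cauchy} also bears on the approach through the state space $L^1$ in \cite[Sec.~4]{SW}: smoothness of $\Ham$ alone does not make the equation well-posed in $L^1$.

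\subsection{Outlook}
For $C^\infty$ Hamiltonians, Propositions~\ref{prop:holder} and~\ref{prop:RS} decide every H\"older exponent. For a given non-quasianalytic class, the single exponent $\theta=1/2$ remains open. Moreover, Corollary~\ref{cor:main} is a statement about classes. We do not know a criterion, in terms of the speeds and eigenvectors near a point of infinite contact, that decides BIBO stability for an individual smooth Hamiltonian.

\end{document}
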